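\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Hs}{\mathcal H}
\newcommand{\e}{\mathrm e}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Residual Lower Bound for Second-Order Splitting Dynamics for Comonotone Inclusions and its Sharpness under Slowly Varying Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the speed of the system $\ddot x+\alpha(t)\dot x+\xi(t)\frac{d}{dt}R(x)+\eta(t)R(x)=0$, where $R$ is the forward-backward residual, with fixed step size, of a maximal $\rho$-comonotone operator and a $\nu$-cocoercive operator. The damping coefficients $\alpha$ and $\xi\ge0$ are prescribed, with $\exp(-\int\alpha)$ integrable, and determine an explicit function $\Theta$. For each time window of a specified length we construct a linear problem in the plane whose residual reaches order $\Theta^{-1/2}$ in that window, for every locally integrable $\eta$ and every initial velocity parallel to the initial residual. Under a slow variation condition on the damping, the minimax residual over such windows is asymptotic to $\sqrt{2/(\e\Theta)}$ times the initial distance to the solutions, and an explicit $\eta$ guarantees this value on all problems of the class. If $\alpha(t)=a/t$ with $a>1$ and $\xi(t)=\mathcal O(1/t)$, no $\eta$ gives a worst-case rate better than $1/\sqrt{\log t}$. For constant step size, the rates of Tang and Dong can be improved by the factor $\sqrt{\log t}$ and by no larger order.
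\end{abstract}

\section{Introduction}
Consider, in a real Hilbert space $\Hs$, the inclusion
\begin{equation}\label{eq:incl}
0\in(A+B)(x),
\end{equation}
in which $A$ is maximal $\rho$-comonotone, $B$ is $\nu$-cocoercive, and a solution exists. For an admissible step size $\gamma$, the solutions are the zeros of the forward-backward residual
\[
R:=\Id-J_{\gamma A}\circ(\Id-\gamma B),\qquad J_{\gamma A}:=(\Id+\gamma A)^{-1}.
\]
This operator is cocoercive with an explicit constant $\Omega=\Omega(\rho,\nu,\gamma)$.

Second-order dynamics driven by cocoercive operators go back to \'Alvarez and Attouch~\cite{AA} and Attouch and Maing\'e~\cite{AM}. Bo\c t and Csetnek~\cite{BC} allowed variable coefficients. Attouch and Peypouquet~\cite{AP} combined the vanishing damping $a/t$ with a Yosida approximation of growing index, and Attouch and L\'aszl\'o~\cite{AL} added Hessian-driven damping. In a splitting scheme the forward step keeps the index $\gamma$ bounded. Bo\c t and Hulett~\cite{BH} therefore used the scaled operator $T_{\lambda,\gamma}=R/\lambda$, with $\lambda(t)$ proportional to $t^2$. Recently Tang and Dong~\cite{TD} treated comonotone $A$ by the system
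\begin{equation}\label{eq:TD}
\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\frac{d}{dt}T_{\lambda(t),\gamma}(x(t))+b(t)T_{\lambda(t),\gamma}(x(t))=0,
\end{equation}
in which they also let $\gamma$ vary. Under conditions on the coefficients they proved weak convergence, $\|\dot x(t)\|=o(1/t)$, and $\|T_{\lambda(t),\gamma}(x(t))\|=o(1/\lambda(t))$, where $\lambda$ grows at least like $t^2$.

The function $\lambda$ can be absorbed into the other coefficients. With $\xi=\beta/\lambda$ and $\eta=b/\lambda-\beta\dot\lambda/\lambda^2$, system~\eqref{eq:TD} reads
\begin{equation}\label{eq:S}
\ddot x(t)+\alpha(t)\dot x(t)+\xi(t)\frac{d}{dt}R(x(t))+\eta(t)R(x(t))=0,
\end{equation}
and the last rate says that $R(x(t))\to0$. We ask how fast $R(x(t))$ can be made to decay when the damping $(\alpha,\xi)$ is given and $\eta$ is free. When $\xi=0$, this includes every choice of $\lambda(\cdot)$.

The lower bounds known to us concern other situations. Planar rotations are used in~\cite{AM,AP} to test particular parameter conditions. Suh, Park and Ryu~\cite{SPR} use them to show that their rates for the anchored flow with power coefficients are tight. Bo\c t, Chenchene and Fadili~\cite{BCF} use them to exclude little-$o$ rates at two endpoints of a family containing the Fast OGDA flow of Bo\c t, Csetnek and Nguyen~\cite{BCN}. Muehlebach and Jordan~\cite{MJ} bound the exponential rates of autonomous gradient dynamics after normalizing time. In discrete time, Gu and Yang~\cite{GY} found the exact worst case of the proximal point algorithm, and Ma and Zhang~\cite{MZ} proved a lower bound for all predetermined heavy ball schedules in convex minimization. We know of no earlier bound for~\eqref{eq:S} that is uniform in $\eta$, which may be unbounded, oscillate, or change sign.

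Assume that $\gamma$ is constant, $\xi\ge0$, and $\exp(-\int_{t_0}^t\alpha)$ is integrable. Put
\begin{equation}\label{eq:Theta}
L(t):=\int_t^\infty\exp\Big(-\int_t^r\alpha\Big)dr,\qquad
s(t):=\int_{t_0}^t\frac{dr}{L(r)},\qquad
\Theta(t):=\int_{t_0}^t\frac{(\Omega+L(r)\xi(r))^2}{L(r)}\,dr,
\end{equation}
and define $t^+$ by $s(t^+)=s(t)+1$. Consider trajectories that start within distance $1$ of a solution, with velocity parallel to the residual. We prove the following.
\begin{enumerate}
\item For each $t$ there is one planar linear problem on which, for every $\eta$, the residual is at least $\frac15(\Theta(t^+)+16\Omega^2)^{-1/2}$ somewhere in $[t,t^+]$ (Theorem~\ref{thm:lower}).
\item If the logarithmic derivative of $\Omega+L\xi$ with respect to $s$ tends to zero, the minimax residual over $[t,t^+]$ is asymptotic to $\sqrt{2/(\e\Theta(t))}$. One explicit $\eta$ attains this value for all large $t$ (Theorem~\ref{thm:upper}).
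\item Under the hypotheses of~\cite{TD}, with constant $\gamma$, the function $\Theta$ has order $\log t$. Both rates above can then be divided by $\sqrt{\log t}$, and by no function of larger order (Theorem~\ref{thm:TD}).
\end{enumerate}
The lower bound rests on one observation. When $R$ is multiplication by a nonreal number $z$, the coefficient $\eta$ moves the complex number $\dot x/x$ only in the direction of $z$. The other coordinate of $\dot x/x$ obeys an equation free of $\eta$, and this equation limits the decay of $|x|$.

Section~\ref{sec:pre} collects operator facts and builds the planar problems. Section~\ref{sec:wp} normalizes the system. Sections~\ref{sec:low} and~\ref{sec:up} prove the lower and upper bounds. Section~\ref{sec:app} returns to system~\eqref{eq:TD}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
An operator $A:\Hs\rightrightarrows\Hs$ is \emph{$\rho$-comonotone} if $\langle x-y,u-v\rangle\ge\rho\|u-v\|^2$ whenever $u\in Ax$ and $v\in Ay$. It is \emph{maximal} if it has no proper extension with this property~\cite{BMW}. A map $B:\Hs\to\Hs$ is \emph{$\nu$-cocoercive} if it is $\nu$-comonotone with $\nu>0$. Throughout we fix $\nu>0$, $\rho\in\mathbb R$ and $\gamma\in(\max\{0,-2\rho\},2\nu)$, and we set
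\[
\Omega:=\frac{4\nu(\rho+\gamma)-\gamma^2}{4\gamma(\nu+\rho)}.
\]
We write $f\asymp g$ if $f/g$ eventually lies between two positive constants.

\begin{proposition}[{See \cite[Proposition 2.4 and Lemma 2.1]{TD}}]\label{prop:coco}
A $\rho$-comonotone operator $A$ is maximal if and only if $J_{\gamma A}$ is defined everywhere. In that case, if $B$ is $\nu$-cocoercive, then $R$ is $\Omega$-cocoercive and $\zer R=\zer(A+B)$.
\end{proposition}

\begin{definition}
An \emph{instance} consists of a real Hilbert space, operators $A,B$ as in~\eqref{eq:incl}, and a point $x_0$ with $\|x_0-\bar x\|\le1$ for some $\bar x\in\zer(A+B)$. A number $z\in\mathbb C\setminus\{0\}$ is \emph{realizable} if there is an instance on $\mathbb C\simeq\mathbb R^2$, with $A$ and $B$ multiplications by complex numbers, such that $x_0=1$ and $R(x)=zx$.
\end{definition}

Part (ii) of the next lemma is a form of the known tightness of the averagedness constant of a composition~\cite{HRY}.

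\begin{lemma}\label{lem:planar}
\begin{enumerate}
\item[(i)] There is $\Lambda_0\in(0,2\Omega]$ such that every nonreal $z$ with $\Re(1/z)=\Lambda_0$ is realizable.
\item[(ii)] There is a continuous curve $z(\tau)$, $\tau\ge1$, of realizable numbers with $\Re(1/z(\tau))\ge\Omega$, such that $z(\tau)\to0$ and $\Re(1/z(\tau))\to\Omega$ as $\tau\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $d_1:=1+2\rho/\gamma$ and $d_2:=2\nu/\gamma-1$ are positive, and $d_1d_2/(d_1+d_2)=2\Omega-1$. In particular $\Omega>1/2$. For $j=1,2$, let $z_j$ be either zero, or nonreal with $\Re(2/z_j-1)=d_j$. Put
\[
A:=\frac{z_1}{\gamma(1-z_1)},\qquad B:=\frac{z_2}{\gamma}.
\]
Then $A=0$ or $\Re(1/A)=\rho$, and $B=0$ or $\Re(1/B)=\nu$. Since $\langle x,wx\rangle=\Re(1/w)|wx|^2$ for $w\ne0$, the operator $A$ is $\rho$-comonotone and $B$ is $\nu$-cocoercive. Moreover $J_{\gamma A}=1-z_1$, so $A$ is maximal and $R$ is multiplication by $z=1-(1-z_1)(1-z_2)$.

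For (i), let the $z_j$ with the larger $d_j$ be zero. Then $\Lambda_0=(1+\min\{d_1,d_2\})/2$ works, because $\min\{d_1,d_2\}\le2(2\Omega-1)$. For (ii), take $2/z_j-1=d_j(1+i\tau)$. This gives
\[
\frac2z-1=(2\Omega-1)(1+i\tau)+\frac1{(d_1+d_2)(1+i\tau)},
\]
from which the assertions follow.
\end{proof}

\section{Well-posedness and Normalization of System~\eqref{eq:S}}\label{sec:wp}
We work with the following assumptions. The first two are always in force.

\medskip
\noindent\textbf{(H1)} $\alpha:[t_0,\infty)\to\mathbb R$ is locally integrable and $\int_{t_0}^\infty\exp(-\int_{t_0}^t\alpha)\,dt<\infty$.

\smallskip
\noindent\textbf{(H2)} $\xi:[t_0,\infty)\to[0,\infty)$ is locally absolutely continuous.

\smallskip
\noindent\textbf{(H3)} (Slow variation.) $L(t)\frac{d}{dt}\log\big(\Omega+L(t)\xi(t)\big)\to0$ as $t\to\infty$ outside a null set.

\medskip
The function $L$ is the one used by Attouch and Cabot~\cite{AC}. It is positive and satisfies $\dot L=\alpha L-1$. If $\Sigma(t):=\int_t^\infty\exp(-\int_{t_0}^r\alpha)\,dr$, then $s(t)=\log(\Sigma(t_0)/\Sigma(t))$. Hence $s$ is a $C^1$ diffeomorphism of $[t_0,\infty)$ onto $[0,\infty)$. For $\alpha=a/t$ with $a>1$, one has $L=t/(a-1)$ and $t^+=\e^{1/(a-1)}t$.

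\begin{definition}
A \emph{design} is a pair $(\eta,c)$, where $\eta:[t_0,\infty)\to\mathbb R$ is locally integrable and $c\in\mathbb R$. Its \emph{trajectory} on an instance is the $C^1$ function $x$, with $\dot x$ locally absolutely continuous, that satisfies~\eqref{eq:S} almost everywhere with $x(t_0)=x_0$ and $\dot x(t_0)=-cR(x_0)$. The \emph{minimax residual} is
\[
\mathcal W(t):=\inf_{\text{designs}}\ \sup_{\text{instances}}\ \max_{r\in[t,t^+]}\|R(x(r))\|.
\]
\end{definition}

From now on primes denote derivatives in $s$, and functions keep their names after the change of variable. Differential relations are understood almost everywhere. Time changes between vanishing and constant damping are familiar; see for example~\cite{ABHN}.

\begin{proposition}\label{prop:wp}
Put $h:=L\xi$ and $f:=L^2\eta$. System~\eqref{eq:S} is equivalent to
\begin{equation}\label{eq:N}
x''+x'+h\,(R(x))'+f\,R(x)=0,\qquad s\ge0,
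\end{equation}
and has a unique global solution for all Cauchy data. Moreover $\Theta(s)=\int_0^s(\Omega+h)^2\to\infty$.
\end{proposition}

\begin{proof}
We have $x'=L\dot x$ and $x''=L^2(\ddot x+\alpha\dot x)-x'$, which gives~\eqref{eq:N}. With $u:=x+x'+hR(x)$, this is equivalent to
\[
x'=u-x-hR(x),\qquad u'=(h'-f)R(x).
\]
The right side is Lipschitz in $(x,u)$ with a locally integrable constant. The Cauchy--Lipschitz theorem in the form \cite[Proposition 6.2.1]{Har} therefore applies. The formula for $\Theta$ is a change of variable in~\eqref{eq:Theta}.
\end{proof}

\begin{lemma}\label{lem:slow}
Put $\mu:=(\Omega+h)/2$. Under (H3), $\max_{[0,s]}\mu^2=o(\Theta(s))$ and $\Theta(s+1)/\Theta(s)\to1$.
\end{lemma}

\begin{proof}
Assumption (H3) says that $\mu'/\mu\to0$, and $\Theta'=4\mu^2$. Hence
\[
\max_{[0,s]}\mu^2\le\mu(0)^2+2\int_0^s|\mu'/\mu|\,\mu^2=o(\Theta(s)).
\]
It follows that $\Theta(s+1)-\Theta(s)=o(\Theta(s+1))$.
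\end{proof}

\section{Lower Bounds for the Residual}\label{sec:low}
We first estimate planar trajectories independently of $f$, and then choose the instance.

\subsection{A Functional that Does Not Depend on the Design}

\begin{lemma}\label{lem:key}
Let $z\ne0$, $\omega:=|z|$, $\Lambda:=\Re(1/z)>0$ and $S\ge0$. Suppose that
\[
p:=\Lambda\omega\le\frac12,\qquad I:=\frac{\omega^2}4\int_0^{S+1}(\Lambda+h)^2\le\frac12,
\]
and put $\delta:=\max\big\{p,\ \min\{I,\ \frac12\omega^2\max_{[0,S+1]}h^2\}\big\}$. Let $f$ be real and locally integrable, and let $x$ solve
\[
x''+x'+z(hx'+fx)=0,\qquad x(0)=1,\quad x'(0)\in z\mathbb R .
\]
Then $M:=\max_{[S,S+1]}|x|$ satisfies
\begin{equation}\label{eq:key}
M\ \ge\ |x(S)|^{1-p}M^{p}\ \ge\ (1-p)\,5^{-p/2}\exp\Big(-\frac I{1-\delta}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $H:=\omega h$ and $\zeta:=z/\omega$. Then $\Re\zeta=p$, $\zeta\notin\mathbb R$, $\zeta^2=2p\zeta-1$, and $I=\frac14\int_0^{S+1}(p+H)^2$. We first work on the largest initial subinterval of $[0,S+1]$ on which $x\ne0$. There we define real functions $k,g$ by
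\[
\frac{x'}x=k-1-g\zeta .
\]
The function $q:=x'/x$ satisfies $q'=-q^2-q-H\zeta q-\omega f\zeta$. Expand this equation in the real basis $(1,\zeta)$. The term with $f$ has no first coordinate, and we obtain
\begin{equation}\label{eq:k}
k'=g^2-Hg+k-k^2,\qquad k(0)=1,\qquad (\log|x|)'=k-1-pg .
\end{equation}

\noindent\textbf{A lower bound for $k$.}
By~\eqref{eq:k}, $k'\ge-H^2/4+k(1-k)$. Consider an interval that starts at a point where $k=1$ and on which $0\le k\le1$. There $k'\ge-H^2/4$, so $k\ge1-I\ge1/2$. By continuity, $k\ge1-I$ throughout. On the same intervals $(1-k)'\le H^2/4-(1-k)/2$, so $1-k\le\frac12\max H^2$. Thus $k\ge1-\delta$.

\medskip
\noindent\textbf{The functional.}
Put $k_*:=1/(1-p)$ and
\[
U:=|x|\,\min\big\{k,\ k_*(k/k_*)^{p/2}\big\},\qquad\text{so that }U(0)=1 .
\]
Let $\sigma=1$ where $k\le k_*$, and $\sigma=p/2$ where $k>k_*$. Using~\eqref{eq:k} and then minimizing over $g$, we find
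\begin{align*}
(\log U)'&=(1-\sigma)(k-1)+\frac\sigma k g^2-\Big(p+\frac{\sigma H}k\Big)g\\
&\ge(1-\sigma)(k-1)-\frac{p^2k}{4\sigma}-\frac{pH}2-\frac{\sigma H^2}{4k}.
\end{align*}
Where $\sigma=1$, both $k$ and $1/k$ are at most $1/(1-\delta)$. Where $\sigma=p/2$, the first two terms add up to $(1-p)k-1+p/2>0$, and $\sigma/k\le1$. In both cases
\[
(\log U)'\ge-\frac{(p+H)^2}{4(1-\delta)}.
\]
Put $E:=k|x|^2$. Since $U\le k_*|x|k^{p/2}$, integration gives
\begin{equation}\label{eq:U}
|x|^{1-p}E^{p/2}\ge(1-p)\exp\Big(-\frac I{1-\delta}\Big).
\end{equation}
The function $E=|x|^2+\Re(x^*x')-p\Im(x^*x')/\Im\zeta$, where $x^*$ is the complex conjugate, is bounded. So~\eqref{eq:U} keeps $|x|$ away from zero, and everything above holds on all of $[0,S+1]$.

\medskip
\noindent\textbf{An upper bound for $E(S)$.}
By~\eqref{eq:k} and $p\le1/2$,
\[
E'=|x|^2\big(k^2-k+g^2-(2pk+H)g\big)\ge|x|^2\Big(k^2-k-\frac{(2pk+H)^2}4\Big)\ge|x|^2\Big(\frac{k^2}2-k-\frac{H^2}2\Big).
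\]
On $[S,S+1]$ the function $Y:=E/M^2$ therefore satisfies $Y'\ge Y^2/2-Y-H^2/2$. Put $Z(s):=Y(s)-\frac12\int_s^{S+1}H^2$. Then $Y-1\le Z\le Y$, because $\frac12\int H^2\le2I\le1$.

Suppose that $Y(S)>5$. Then $Z(S)>4$, and $Z'\ge Y^2/2-Y\ge Z^2/4$ as long as $Z\ge4$. Hence $Z$ increases on $[S,S+1]$ and $0<1/Z(S+1)\le1/Z(S)-1/4<0$, which is absurd. So $E(S)\le5M^2$, and~\eqref{eq:U} at $s=S$ gives~\eqref{eq:key}.
\end{proof}

\subsection{Choice of the Instance}

\begin{theorem}\label{thm:lower}
Assume (H1) and (H2).
\begin{enumerate}
\item[(i)] For every $t\ge t_0$ there is a planar linear instance on which the trajectory of every design satisfies
\[
\max_{r\in[t,t^+]}\|R(x(r))\|\ge\frac1{5\sqrt{\Theta(t^+)+16\Omega^2}}.
\]
\item[(ii)] If (H3) also holds, then for every large $t$ there is a planar linear instance on which the trajectory of every design satisfies
\[
\max_{r\in[t,t^+]}\|R(x(r))\|\ge(1-o(1))\sqrt{\frac2{\e\,\Theta(t)}},
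\]
where $o(1)$ does not depend on the design. For each fixed $K$, the same bound holds for $\|R(x(t))\|$ itself, uniformly over the designs with $\|x\|\le K$ on $[t,t^+]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S:=s(t)$. If $z$ is realizable, every trajectory on the corresponding instance solves the equation of Lemma~\ref{lem:key}, and $\|R(x)\|=\omega|x|$.

(i) Take $\omega:=\frac12(\Theta(t^+)+16\Omega^2)^{-1/2}$. Then $p:=\Lambda_0\omega\le1/4$, and $z:=\omega(p+i\sqrt{1-p^2})$ is realizable by Lemma~\ref{lem:planar}(i). Since $\Lambda_0+h\le2(\Omega+h)$, we have $I\le\omega^2\Theta(t^+)\le1/4$, and so $\delta\le1/4$. Now~\eqref{eq:key} gives $M\ge\frac34\,5^{-1/8}\e^{-1/3}>\frac25$.

(ii) Along the curve of Lemma~\ref{lem:planar}(ii), the number $I$ is continuous in $\tau$, is at least $\omega^2\Theta(t^+)/4$, and tends to zero as $\tau\to\infty$. For large $t$ we can therefore choose $\tau$ with $I=1/2$. Then $\omega^2\le2/\Theta(t^+)\to0$ as $t\to\infty$. This forces $\tau\to\infty$ and $\Lambda\to\Omega$. By Lemma~\ref{lem:slow}, $\omega^2\Theta(t)\to2$ and $\delta\to0$. The right side of~\eqref{eq:key} thus tends to $\e^{-1/2}$, which proves the first bound. If $M\le K$, then~\eqref{eq:key} and $p\to0$ also give $|x(S)|\ge\e^{-1/2}-o(1)$.
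\end{proof}

\begin{remark}
The instance is chosen before the design. The theorem therefore covers feedback laws for $\eta$, and even coefficients tuned with full knowledge of $A$ and $B$, provided the resulting function of time is real and locally integrable.
\end{remark}

\section{Attainment of the Lower Bound}\label{sec:up}
Under (H3) we use the design
\begin{equation}\label{eq:star}
\eta_*:=\frac1L\frac{d}{dt}(L\xi)+\frac{\Omega+L\xi}{2L^2},\qquad c_*:=\xi(t_0),
\end{equation}
for which $f=h'+\mu$. Translate the instance so that $\bar x=0$, and write $R$ for $R(x(s))$. This function is locally Lipschitz in $s$, and Proposition~\ref{prop:coco} gives
\begin{equation}\label{eq:coco}
\langle R,x\rangle\ge\Omega\|R\|^2,\qquad\langle R',x'\rangle\ge\Omega\|R'\|^2 .
\end{equation}
Unless an instance is said to be fixed, constants and $o(1)$ terms in this section do not depend on the instance.

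\subsection{Preliminary Lyapunov Estimates}
Put $w:=x'+hR$ and $u:=x+w$. By~\eqref{eq:N} and $h=2\mu-\Omega$,
\begin{equation}\label{eq:uw}
u'=-\mu R,\qquad w'=-w+(\mu-\Omega)R,\qquad u(0)=x_0,\quad w(0)=0 .
\end{equation}
Let $\ell$ solve $\ell'=\mu-\ell$ with $\ell(0)=\mu(0)$. Then $\ell\ge\Omega/2$, because $\mu\ge\Omega/2$. Put
\[
m:=2\mu-\ell,\qquad\chi:=1-\frac{\Omega}{2\ell}\in[0,1).
\]
Since $(\ell/\mu)'=1-(1+\mu'/\mu)\,\ell/\mu$ and $\mu'/\mu\to0$, we have
\begin{equation}\label{eq:ell}
\ell/\mu\to1,\quad m/\mu\to1,\quad\ell'/\mu\to0,\quad m'/\mu\to0,\quad|\chi'|\le|\ell'|/\ell\to0 .
\end{equation}
For $s$ so large that $m>0$, define
\[
y:=x'+mR=w-(\ell-\Omega)R,\qquad v:=\ell R'+\chi y',\qquad F:=\|R\|^2+\frac{\|y\|^2}{m\ell}.
\]
The functional $\mathcal E$ below corresponds to the energy of~\cite{BH}.

\begin{lemma}\label{lem:prior}
Assume (H1)--(H3) and use the design~\eqref{eq:star}. There are $s_0$ and $C$ with the following properties.
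\begin{enumerate}
\item[(i)] $\mathcal E:=\|u\|^2+\|w\|^2$ is nonincreasing on $[0,\infty)$ and is at most $1$.
\item[(ii)] On $[s_0,\infty)$ one has $F'\le-(2-o(1))Q/\mu^2\le-Q/\mu^2$, for a function $Q\ge\max\{\|v\|^2,\frac12\|y\|^2\}$.
\item[(iii)] $\int_{s_0}^\infty\mu^2F\le C$, and $F\le C/\Theta$ on $[s_0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:coco}, \eqref{eq:uw} and $\Omega^2\le2\mu\Omega$,
\begin{equation}\label{eq:E}
\mathcal E'\le-2\big(\mu\Omega\|R\|^2+\Omega\langle R,w\rangle+\|w\|^2\big)\le-\tfrac12\big(\mu\Omega\|R\|^2+\|w\|^2\big).
\end{equation}

(ii) From~\eqref{eq:uw} and the equation for $\ell$ we get $y'=-y-(\ell-\Omega)R'$. Also $m\langle R,R'\rangle\le\langle y,R'\rangle-\Omega\|R'\|^2$ by~\eqref{eq:coco}. Hence
\[
\frac{m\ell}2F'\le-Q-\frac{(m\ell)'}{2m\ell}\|y\|^2,\qquad Q:=\|y\|^2-\Omega\langle y,R'\rangle+\Omega\ell\|R'\|^2 .
\]
Completing the square in $R'$ gives $Q\ge(1-\frac\Omega{4\ell})\|y\|^2\ge\frac12\|y\|^2$. Substituting $y=-y'-(\ell-\Omega)R'$ gives
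\[
Q=\|\ell R'\|^2+2\chi\langle\ell R',y'\rangle+\|y'\|^2=\|v\|^2+(1-\chi^2)\|y'\|^2 .
\]
Now (ii) follows from~\eqref{eq:ell}.

(iii) Since $\ell R=w-y+\Omega R$, for large $s$ we have $\mu^2F\le C_1(\mu\Omega\|R\|^2+\|w\|^2+\|y\|^2)$ with a constant $C_1$. By (ii), $(\mu^2F)'\le o(1)\mu^2F-\frac12\|y\|^2$. Adding~\eqref{eq:E} and increasing $s_0$, we obtain
\[
(\mathcal E+\mu^2F)'\le-\frac{\mu^2F}{4C_1}\qquad\text{on }[s_0,\infty).
\]
By (i), $\|w\|\le1$ and $\|R\|\le\|x\|/\Omega\le\sqrt2/\Omega$, so $F(s_0)$ is bounded independently of the instance. Integration gives the first claim. The second follows because $F$ is nonincreasing and $\Theta'=4\mu^2$.
\end{proof}

\subsection{The Exact Asymptotic Constant}

\begin{theorem}\label{thm:upper}
Assume (H1)--(H3). For the design~\eqref{eq:star},
\begin{equation}\label{eq:upper}
\sup_{\text{instances}}\|R(x(t))\|\le(1+o(1))\sqrt{\frac2{\e\,\Theta(t)}}\qquad\text{as }t\to\infty .
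\end{equation}
Consequently,
\[
\lim_{t\to\infty}\sqrt{\Theta(t)}\;\mathcal W(t)=\sqrt{2/\e}.
\]
On each fixed instance, the trajectory of~\eqref{eq:star} satisfies $\|R(x(t))\|=o(\Theta(t)^{-1/2})$ and converges weakly to a point of $\zer(A+B)$.
\end{theorem}

\begin{proof}
Fix $\vartheta\in(0,1)$. For large $S$, define $S_1$ by $\Theta(S_1)=\vartheta\Theta(S)$, and put
\[
N:=\int_{S_1}^S2\mu^2=\frac{(1-\vartheta)\Theta(S)}2,\qquad r(s):=\frac1N\int_{S_1}^s2\mu^2,\qquad G:=\|u\|^2,\qquad\Phi:=NF .
\]
All integrals and maxima below are over $[S_1,S]$, and limits refer to $S\to\infty$. A function is called \emph{negligible} if its $L^1$ norm on $[S_1,S]$ is $o(1)$. The symbols $n_1,n_2,n_3$ denote negligible functions.

\medskip
\noindent\textbf{Small terms.}
Lemmas~\ref{lem:slow} and~\ref{lem:prior} give
\[
\max\mu^2=o(N),\quad\max\Phi=\mathcal O(1),\quad\int|\Phi'|=\mathcal O(1),\quad\int\mu^2F=\mathcal O(1),\quad\int\frac{\|y\|^2}{\mu^2}\le2F(S_1)=\mathcal O\Big(\frac1N\Big).
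\]
Hence $\|y\|^2$ is negligible. By the Cauchy--Schwarz inequality, $\mu\|R\|\|y\|$ is negligible and $\int\|y\|=\mathcal O(1)$. By~\eqref{eq:ell}, the difference $\mu\ell\|R\|^2-\mu^2F$ is negligible as well.

\medskip
\noindent\textbf{An inequality for $G$.}
Since $u=x+y+(\ell-\Omega)R$, relations~\eqref{eq:coco} and~\eqref{eq:uw} give
\begin{equation}\label{eq:G}
G'=-2\mu\langle R,u\rangle\le-2\mu\ell\|R\|^2-2\mu\langle R,y\rangle=-r'\Phi+n_1 .
\end{equation}
The positive part of $G'$ is therefore negligible. As $0\le G\le1$, we get $\int|G'|=\mathcal O(1)$.

\medskip
\noindent\textbf{An inequality for $\Phi$.}
Put $\psi:=\ell R+\chi y$. Then $\|\psi\|=\mathcal O(\mu\sqrt F)$, so $\max|\langle\psi,u\rangle|=o(1)$. From $\psi'=v+\ell'R+\chi'y$ and $u'=-\mu R$ we obtain
\[
\langle v,u\rangle=\langle\psi,u\rangle'+\mu\langle\psi,R\rangle+\frac{\ell'}{2\mu}G'-\chi'\langle y,u\rangle=\langle\psi,u\rangle'+\mu^2F+n_2 ,
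\]
where the last step uses~\eqref{eq:ell} and the bounds on $\int|G'|$ and $\int\|y\|$. By Lemma~\ref{lem:prior}(ii),
\[
\Phi'\le-\frac{2N}{\mu^2}\|v\|^2+o(1)|\Phi'| .
\]
The inequality $\|v-\mu^2u/N\|^2\ge0$ bounds the first term on the right by $-4\langle v,u\rangle+r'G$. Hence
\begin{equation}\label{eq:Phi}
\Phi'\le r'(G-2\Phi)-4\langle\psi,u\rangle'+n_3 .
\end{equation}

\noindent\textbf{Combination.}
Put $V:=\e^r\big((1-r)G+r\Phi\big)$. These weights are the continuous limit of the multipliers that Gu and Yang~\cite{GY} found for the proximal point algorithm. By~\eqref{eq:G} and~\eqref{eq:Phi},
\[
V'=\e^r\Big(r'\big((1+r)\Phi-rG\big)+(1-r)G'+r\Phi'\Big)\le-4r\e^r\langle\psi,u\rangle'+\e\,(|n_1|+|n_3|),
\]
since all terms containing $r'$ cancel. The function $r\e^r$ increases from $0$ to $\e$, so integration by parts gives
\[
\Big|\int r\e^r\langle\psi,u\rangle'\Big|\le2\e\max|\langle\psi,u\rangle|=o(1).
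\]
Therefore $\e NF(S)=V(S)\le V(S_1)+o(1)\le1+o(1)$, that is,
\[
\|R(x(S))\|^2\le F(S)\le\frac{2+o(1)}{\e\,(1-\vartheta)\,\Theta(S)}.
\]
As $\vartheta$ is arbitrary, \eqref{eq:upper} follows. Since $\Theta$ is increasing, \eqref{eq:upper} and Theorem~\ref{thm:lower}(ii) give the limit for $\mathcal W$.

\medskip
\noindent\textbf{A fixed instance.}
The function $F$ is nonincreasing and integrable with respect to $d\Theta$, so $\Theta F\to0$. Also $\|w\|^2=\mathcal O(\mu^2F)\to0$. Inequality~\eqref{eq:E} holds with any zero $\bar x$ as the origin, so $\|x(s)-\bar x\|$ converges for every $\bar x\in\zer R$. The operator $R$ is maximally monotone and $R(x(s))\to0$, so every weak cluster point of the trajectory is a zero. Opial's lemma gives weak convergence.
\end{proof}

\begin{remark}
The window in the definition of $\mathcal W$ cannot be reduced to one instant. Let $\xi=0$ and $t_1>t$, and define $L_1$ like $L$, with upper limit $t_1$ in place of $\infty$. Then $\dot L_1=\alpha L_1-1$, so the reduction to~\eqref{eq:N} remains valid on $[t_0,t_1)$. The new clock at time $t$ tends to infinity as $t_1\downarrow t$. By Theorem~\ref{thm:upper}, taking $c=0$ and $\eta=\Omega/(2L_1^2)$ on $[t_0,t]$ makes the worst-case residual at the instant $t$ arbitrarily small.
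\end{remark}

\subsection{Rapidly Growing Hessian Damping}
Assumption (H3) fails when $h$ grows exponentially in $s$. In part of that range, Theorem~\ref{thm:lower}(i) shows that the Fast OGDA coefficient has optimal order among all designs. The upper bound and the energy in the next proof come from~\cite{BCN}; see also \cite[Theorem 2.2]{BCF}.

\begin{proposition}\label{prop:fast}
Assume (H1), (H2), and $0<\kappa h\le h'\le h$ for some constant $\kappa>0$ and all large $s$. Then $\mathcal W\asymp\Theta^{-1/2}\asymp1/(L\xi)$. This order is attained by $\eta=\frac12(\dot\xi+\alpha\xi)$ and $c=0$.
\end{proposition}

\begin{proof}
The hypothesis gives $\Theta(s+1)\asymp\Theta(s)\asymp h(s)^2$, so the lower bound is Theorem~\ref{thm:lower}(i). For the stated design, $f=(h'+h)/2$. Put $X:=hR/2$ and
\[
\mathcal G:=\|x+x'+X\|^2+\|X\|^2+2\langle X,x\rangle\ge\|X\|^2 .
\]
By~\eqref{eq:N}, $(x+x'+X)'=-X-hR'/2$. For large $s$ it follows that
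\[
\mathcal G'=-2\Big(1-\frac{h'}h\Big)\big(\|X\|^2+\langle X,x\rangle\big)-h\langle R',x'\rangle\le0 .
\]
By Gronwall's inequality, $\mathcal G$ is bounded at any fixed time independently of the instance. Hence $\|R\|=\mathcal O(1/h)$ uniformly.
\end{proof}

\section{Application to Vanishing Damping}\label{sec:app}

\subsection{Power Coefficients}
Let $t_0>0$. Theorem~\ref{thm:upper} and Proposition~\ref{prop:fast} give the following values, where $\xi_0\ge0$. In the last row $\xi_0>0$ and only the order is asserted.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lll}
\toprule
$\alpha(t)$ & $\xi(t)$ & $\mathcal W(t)$\\
\midrule
$a>0$ & $\xi_0$ & $\displaystyle\sim\frac1{a\Omega+\xi_0}\sqrt{\frac{2a}{\e\,t}}$\\
$a/t,\ a>1$ & $\xi_0t^q,\ q<-1$ & $\displaystyle\sim\frac1\Omega\sqrt{\frac2{\e\,(a-1)\log t}}$\\
$a/t,\ a>1$ & $\xi_0/t$ & $\displaystyle\sim\frac1{(a-1)\Omega+\xi_0}\sqrt{\frac{2(a-1)}{\e\log t}}$\\
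$a/t,\ a>1$ & $\xi_0t^q,\ -1<q\le a-2$ & $\asymp t^{-q-1}$\\
\bottomrule
\end{tabular}
\end{center}
For example, take the system $\ddot x+\frac at\dot x+T_{\lambda(t),\gamma}(x)=0$ of~\cite{BH}, with constant step size and no Hessian damping. The second row applies to every $\lambda(\cdot)>0$ with $1/\lambda$ locally integrable. By~\eqref{eq:star}, the choice $\lambda(t)=2t^2/(\Omega(a-1)^2)$, started at rest, is asymptotically optimal among all of them.

\subsection{The System of Tang and Dong}
In~\eqref{eq:TD}, let $\gamma$ be constant, $\lambda>0$ of class $C^1$, $\beta\ge0$ locally absolutely continuous, and $\alpha,b$ locally integrable. We use three conditions.

\medskip
\noindent\textbf{(a)} $\alpha=\mathcal O(1/t)$ and $\beta/\lambda=\mathcal O(1/t)$. There is a locally absolutely continuous $P>0$ with $P=\mathcal O(t)$ such that $D:=\alpha P-\dot P$ lies between two positive constants.

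\smallskip
\noindent\textbf{(b)} $\liminf_{t\to\infty}\frac t\lambda\big(D\beta+P(b-\dot\beta-\alpha\beta)\big)>0$.

\smallskip
\noindent\textbf{(c)} $\alpha=\varepsilon-\dot\varepsilon/\varepsilon$ and $b=\dot\beta-\beta\dot\varepsilon/\varepsilon$ for some positive $C^1$ function $\varepsilon$.

\medskip
The hypotheses of \cite[Theorem 4.2(3)]{TD} imply all three. In the notation of that paper, take $P=am$. Condition (C1) there gives $D=a^2+c$, and (a) follows from (C3)--(C6) and (C8). The bracket in (b) is their function $\mathcal Q_1$, and $\mathcal W_T\le\lambda\Omega\mathcal Q_1$ by (C2). So (b) follows from (C6) and (C11). Finally, (c) is their parametrization of $\alpha$ and $b$, with $\varepsilon=\delta/(1-\Gamma)$.

\begin{theorem}\label{thm:TD}
Consider system~\eqref{eq:TD} with constant $\gamma$.
\begin{enumerate}
\item[(i)] Under (a)--(c), every solution, with arbitrary Cauchy data, satisfies
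\[
\|T_{\lambda(t),\gamma}(x(t))\|=o\Big(\frac1{\lambda(t)\sqrt{\log t}}\Big),\qquad\|\dot x(t)\|=o\Big(\frac1{t\sqrt{\log t}}\Big).
\]
\item[(ii)] Assume only (a), so that $b$ is arbitrary. For every positive function $\varphi$ with $\varphi(t)\to0$, there is a linear instance in $\ell^2$ whose trajectory started at rest satisfies
\[
\limsup_{t\to\infty}\frac{\lambda(t)\sqrt{\log t}}{\varphi(t)}\,\|T_{\lambda(t),\gamma}(x(t))\|=\infty .
\]
If (b) and (c) also hold, the instance can be chosen so that in addition $\limsup_{t\to\infty}t\sqrt{\log t}\,\|\dot x(t)\|/\varphi(t)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Integrating $\dot P=\alpha P-D$ and using $P>0$ gives $P\ge(\inf D)L$. In particular (H1) holds. The bound $\alpha\le C/t$ gives $L(t)\ge2^{-C}t$ for large $t$. Hence $L\asymp P\asymp t$, the function $h=L\xi$ is bounded, and $\Theta(t)\asymp\log t$.

(i) By (c), $b-\dot\beta-\alpha\beta=-\beta\varepsilon$. So (b) says that $\liminf t\xi\,(D-P\varepsilon)>0$. Both factors $t\xi$ and $D-P\varepsilon$ are bounded above. Therefore $\xi\asymp1/t$, and $D-P\varepsilon$ is eventually bounded below by a positive constant. For some $\kappa>0$ and large $t$ we then have
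\[
\frac d{dt}(P\varepsilon)=-\varepsilon(D-P\varepsilon)\le-\frac\kappa t\,P\varepsilon ,
\]
and thus $\varepsilon=\mathcal O(t^{-1-\kappa})$.

As observed in \cite[Section 5.1]{TD}, condition (c) makes $\hat x:=x+(\dot x+\xi R)/\varepsilon$ constant along solutions. That is,
\begin{equation}\label{eq:first}
\dot x=-\xi R-\varepsilon(x-\hat x).
\end{equation}
By cocoercivity,
\[
\frac d{dt}\|x-\bar x\|^2\le-2\Omega\xi\|R\|^2+\frac\varepsilon2\|\hat x-\bar x\|^2 .
\]
So $x$ is bounded and $\int^\infty\|R\|^2dt/t<\infty$. Next, \eqref{eq:first} and $\langle\dot R,\dot x\rangle\ge\Omega\|\dot R\|^2$ give
\[
\frac d{dt}\|R\|^2=-\frac2\xi\big\langle\dot R,\dot x+\varepsilon(x-\hat x)\big\rangle\le\frac{\varepsilon^2\|x-\hat x\|^2}{2\Omega\xi}=\mathcal O(t^{-1-2\kappa}).
\]
For a suitable $C$, the function $\|R\|^2+Ct^{-2\kappa}$ is thus eventually nonincreasing, and it is integrable with respect to $dt/t$. It is therefore $o(1/\log t)$. Finally, \eqref{eq:first} gives
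\begin{equation}\label{eq:vel}
\dot x=-\xi R+\mathcal O(t^{-1-\kappa}),
\end{equation}
which yields the rate for the velocity.

(ii) Enlarging $\varphi$, we may assume that $\varphi(t)\ge1/\log t$ for large $t$. Choose $t_j\to\infty$ with $\varphi\le4^{-j}$ on $[t_j,\infty)$. Let $z_j$ be the number constructed in the proof of Theorem~\ref{thm:lower}(i) for $t=t_j$. Since $|z_j|\le1/(8\Omega)<1/4$, the direct sums of the planar operators are bounded linear operators on $\ell^2$. They inherit comonotonicity and cocoercivity, and the resolvent is defined everywhere. With $x_0=(2^{-j})_{j\ge1}$ they form an instance.

The $j$-th coordinate of its trajectory is $2^{-j}$ times the $j$-th planar trajectory. As $h$ is bounded, $\Theta(t_j^+)=\Theta(t_j)+\mathcal O(1)$. For some $c_0>0$ and all large $j$, there is therefore $r_j\in[t_j,t_j^+]$ with
\[
\sqrt{\log r_j}\,\|R(x(r_j))\|\ge c_02^{-j}\ge c_02^{j}\varphi(r_j).
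\]
This proves the first claim. The second follows from~\eqref{eq:vel}, $\xi\asymp1/t$ and $\varphi\ge1/\log t$.
\end{proof}

\section{Conclusion}\label{sec:con}
For a fixed step size and damping that satisfies (H1) and (H2), the function $\Theta$ limits the worst-case residual of system~\eqref{eq:S} for every coefficient $\eta$. Under (H3) the limit is attained, with the constant $\sqrt{2/\e}$. With viscous damping $a/t$, $a>1$, and Hessian damping $\xi=\mathcal O(1/t)$, no tuning gives a polynomial worst-case rate for the unscaled residual. We have not determined the exact constant in the range of Proposition~\ref{prop:fast}, or the optimal order when $L\xi$ grows still faster.

\begin{thebibliography}{99}
\bibitem{AA} F. \'Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3--11.
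\bibitem{ABHN} H. Attouch, R. I. Bo\c t, D. A. Hulett, D.-K. Nguyen, Recovering Nesterov accelerated dynamics from Heavy Ball dynamics via time rescaling, preprint, 2025.
\bibitem{AC} H. Attouch, A. Cabot, Asymptotic stabilization of inertial gradient dynamics with time-dependent viscosity, J. Differential Equations 263 (2017), 5412--5458.
\bibitem{AL} H. Attouch, S. C. L\'aszl\'o, Continuous Newton-like inertial dynamics for monotone inclusions, Set-Valued Var. Anal. 29 (2021), 555--581.
\bibitem{AM} H. Attouch, P.-E. Maing\'e, Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects, ESAIM Control Optim. Calc. Var. 17 (2011), 836--857.
\bibitem{AP} H. Attouch, J. Peypouquet, Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators, Math. Program. 174 (2019), 391--432.
\bibitem{BMW} H. H. Bauschke, W. M. Moursi, X. Wang, Generalized monotone operators and their averaged resolvents, Math. Program. 189 (2021), 55--74.
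\bibitem{BCF} R. I. Bo\c t, E. Chenchene, J. M. Fadili, Fast Krasnoselskii--Mann method with overrelaxation and preconditioners, arXiv:2411.18574.
\bibitem{BC} R. I. Bo\c t, E. R. Csetnek, Second order forward-backward dynamical systems for monotone inclusion problems, SIAM J. Control Optim. 54 (2016), 1423--1443.
\bibitem{BCN} R. I. Bo\c t, E. R. Csetnek, D.-K. Nguyen, Fast OGDA in continuous and discrete time, arXiv:2203.10947.
\bibitem{BH} R. I. Bo\c t, D. A. Hulett, Second order splitting dynamics with vanishing damping for additively structured monotone inclusions, arXiv:2201.01017.
\bibitem{GY} G. Gu, J. Yang, Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems, arXiv:1904.05495.
\bibitem{Har} A. Haraux, Syst\`emes dynamiques dissipatifs et applications, Masson, Paris, 1991.
\bibitem{HRY} X. Huang, E. K. Ryu, W. Yin, Tight coefficients of averaged operators via scaled relative graph, J. Math. Anal. Appl. 490 (2020), 124211.
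\bibitem{MZ} J. Ma, J. Zhang, A lower bound for the heavy-ball method on smooth convex functions, arXiv:2609.08656.
\bibitem{MJ} M. Muehlebach, M. I. Jordan, Continuous-time lower bounds for gradient-based algorithms, arXiv:2002.03546.
\bibitem{SPR} J. J. Suh, J. Park, E. K. Ryu, Continuous-time analysis of anchor acceleration, NeurIPS 2023, arXiv:2304.00771.
\bibitem{TD} Y. Tang, J. Dong, Accelerated convergence of a second-order dynamical system and its application to splitting algorithms for comonotone inclusions, arXiv:2609.02479.
\end{thebibliography}

\end{document}
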